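# Error Analysis for a Moment-Exact Feedback Particle Filter: Long-Time Spectral Accuracy on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear Gaussian models, one form of the feedback particle filter (FPF) has an empirical mean and covariance that obey the Kalman filter at finite $N$. Its sampling error in these moments is therefore only a transient. This paper gives a nonlinear counterpart for signals on the $d$-dimensional torus, with smooth drift and observation function and a constant nondegenerate diffusion matrix. The filter consists of $N$ equally weighted particles driven by the Galerkin gain, with a modified drift and process noise, a cutoff, and no resampling. Apart from an exponentially decaying transient, its worst-case error over the unit ball of $C^s$ is $O(N^{-\gamma s/d+\varepsilon})$, for all $s,\varepsilon>0$ and uniformly in time. The design parameter $\gamma<1$ may be arbitrarily close to one, and no $N$-point measure has an error of smaller order than $N^{-s/d}$. In particular, the long-time error for a smooth test function decays faster than every power of $N$. For analytic models and test functions, it is $O(\exp(-cN^{\gamma/d}))$ outside an event whose probability decays faster than every power of $N$.

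## I. Introduction

The feedback particle filter approximates a posterior distribution by equally weighted particles, which are steered by a gain times an innovation [2], [3]. A related representation is due to Crisan and Xiong [4]. The FPF is exact in the mean-field limit, and several numerical studies find that it has a smaller simulation variance than filters based on importance sampling; see the survey [5].

Taghvaei and Mehta [1] raised two questions. Does the finite-$N$ algorithm inherit the exactness of its mean-field limit? And is there a theoretical reason for a controlled particle system to have a small error? For the deterministic linear FPF [6], they showed that the empirical mean and covariance solve the Kalman filter equations exactly. Filter stability then gives a mean-squared error of order $e^{-2\lambda t}/N$. The Monte Carlo error is committed once, at time zero, and is then forgotten.

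That argument uses the fact that the first two moment equations are closed. For a nonlinear model, the moment hierarchy does not close in general. The goal of this paper is to show that the conclusion nevertheless survives on the torus, up to a remainder that is nearly as small as any $N$-point measure allows.

**Contributions of this paper:** The signal is a diffusion on $\mathbb T^d$ with smooth drift, smooth observation function, and constant nondegenerate diffusion matrix. A globally well-posed variant of the FPF is constructed, with a parameter $\gamma\in(0,1)$, and the following are proved.

1. On every unit time interval after time one, about $N^\gamma$ empirical Fourier moments satisfy the Kushner–Stratonovich equation exactly, with overwhelming probability (Props. 2 and 3).
2. The error in the dual norm of $C^s$ is bounded, uniformly in time, by a transient plus $N^{-\gamma s/d+\varepsilon}$ (Theorem 1). For particles sampled from a smooth positive prior, the transient is $N^{-1/2}e^{-\lambda t}$, as in [1]. The filter does not depend on $s$. For analytic data there is a stretched-exponential bound on an event of overwhelming probability.
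3. These exponents approach the best possible ones as $\gamma\to1$ (Prop. 4).

The main difficulty is that the control law inverts a Gram matrix. Prescribing the moments up to degree $n$ does not control this matrix, because it involves moments up to degree $2n$. The remedy comes from the skew-symmetric matrix $\Omega_t$ in [1], which moves the particles without changing their mean and covariance. Here the corresponding freedom is used for a fast random motion that preserves the prescribed moments and keeps the Gram matrix invertible.

Finite-$N$ error bounds for linear Gaussian models have been developed further in [7], [8]. For the nonlinear FPF, [9] and [10] estimate the error in the gain. The papers [11] and [12] prove convergence of nonlinear unweighted filters to their own mean-field limits, which need not equal the posterior.

Several filters are known to improve on the Monte Carlo rate. Sequential quasi-Monte Carlo has error $o(N^{-1/2})$ [13], and a version of it has mean-squared error $O(N^{-1-4/[d(d+4)]})$ [14]. A time-uniform guarantee for a particular model appears in [15]. Kernel herding attains error $O(1/N)$ on a fixed horizon under additional hypotheses [16]. The closest algorithm is the moment filter of Zhao and Sarmavuori [17]. It propagates moments by quadrature rules with unequal, possibly negative, weights, and converges at each fixed time. Spectral solvers for the conditional density are also well established [18]. To my knowledge, no equally weighted particle filter for nonlinear diffusions has been shown to have long-time error smaller than every power of $N$.

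Several ingredients are borrowed. Steering moments through a Gram matrix, and combining noise with moment constraints, appear in [19]–[21]. For two moments the idea goes back at least to Pham [22]. The Hilbert-metric approach to filter stability is due to Atar and Zeitouni [23], and summing local errors against stability follows [24]. The lower bound uses the classical argument of Bakhvalov [25].

**Notation:** The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries normalized Lebesgue measure, with norms $\|\cdot\|_p$. Measures are identified with their densities, and $\mu(f)=\int f\,d\mu$. The space of real trigonometric polynomials with frequencies $|k|_\infty\le n$ is $V_n$, and $P_n$ is the Fourier projection onto it. For a random variable, $\|\xi\|_{L^p}=\mathsf E[|\xi|^p]^{1/p}$. The letters $C,c$ denote positive constants that never depend on $N$ or $t$. A quantity is *negligible* if it is $O(N^{-J})$ for every $J$, uniformly in time.

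Sec. II defines the filter. Sec. III states the evolution equations and the error bounds, and Sec. IV treats propagation of chaos. The proofs are in the Appendix.

## II. Problem formulation and background

The signal $X_t\in\mathbb T^d$ and the observation $Z_t\in\mathbb R^m$ satisfy
$$dX_t=a(X_t)\,dt+\sigma\,dB_t,\qquad dZ_t=h(X_t)\,dt+dW_t.\tag{1}$$
Here $B$ and $W$ are standard Wiener processes, $X_0\sim\pi_0$, and the three are independent.

**Assumption (I):** The functions $a$ and $h$ are $C^\infty$, and $\sigma$ is a constant invertible matrix.

This assumption is in force throughout. Put $\Sigma_B=\sigma\sigma^\top$, $L_0=\frac12\Sigma_B:\nabla^2$ and $L=L_0+a\cdot\nabla$. The posterior $\pi_t$ is the law of $X_t$ given the observations $\mathcal Z_t$ up to time $t$. It solves the Kushner–Stratonovich equation [26]
$$d\pi_t(f)=\pi_t(Lf)\,dt+\pi_t\big((h-\pi_t(h))f\big)\cdot\big(dZ_t-\pi_t(h)\,dt\big).\tag{2}$$

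**Finite-$N$ algorithm:** Fix $0<\gamma<1$ and $0<\alpha\le\gamma(1-\gamma)/(10d^2)$. Set
$$n=\lfloor N^{\gamma/d}\rfloor,\qquad \Theta=N^\alpha,\qquad b=\lfloor\Theta^{1/(48d^2)}\rfloor .$$
The following objects are functions of a configuration $(x^1,\dots,x^N)$ with empirical measure $\mu$.

**(A) Cutoff.** With $\varphi(y)=\min(1,\max(y,0))$, let
$$\chi=\varphi\big(b\min P_b\mu-1\big)\,\varphi\big(2-2\Theta^{1/2}\|P_{2n}\mu-P_b\mu\|_\infty\big).\tag{3}$$
It vanishes unless the configuration is *regular*, meaning that
$$\min P_b\mu\ge 1/b,\qquad \|P_{2n}\mu-P_b\mu\|_\infty\le\Theta^{-1/2}.\tag{4}$$

**(B) Gain.** For a linear functional $\ell$ on $V_n$ that vanishes on constants, let $\mathsf G\ell$ be the solution $v\in\nabla V_n$ of
$$\mu(v\cdot\nabla\psi)=\ell(\psi)\qquad\text{for all }\psi\in V_n.\tag{5}$$
The $j$th column of the gain $\mathsf K$ is $\mathsf G\ell$ with $\ell(\psi)=\mu((h_j-\mu(h_j))\psi)$. This is the Galerkin gain of [3].

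**(C) Noise.** Let $\mathsf H$ be the orthogonal projection of $(\mathbb R^d)^N$ onto $\{(\nabla\psi(x^i))_{i=1}^N:\psi\in V_n\}$. Define
$$S=(1-\chi)I+\chi\Theta(I-\mathsf H),$$
and denote its $d\times d$ blocks by $S_{ij}$.

**(D) Drift.** Let $u=\mathsf G\ell$, where
$$\ell(\psi)=\frac1{2N}\sum_i(\Sigma_B-\Gamma_i):\nabla^2\psi(x^i),\qquad \Gamma_i=\sum_jS_{ij}\Sigma_BS_{ij}^\top+\chi^2\mathsf K\mathsf K^\top(x^i).$$

Where $\chi=0$, set $\chi\mathsf K=0$, $\chi\mathsf H=0$ and $u=0$. The *moment-exact FPF* is the Itô equation
$$dX^i_t=\big(a+u_t\big)(X^i_t)\,dt+\chi_t\mathsf K_t(X^i_t)\big(dZ_t-\mu_t(h)\,dt\big)+\sum_jS_{ij,t}\,\sigma\,dB^j_t,\tag{6}$$
where $\mu_t=\frac1N\sum_i\delta_{X^i_t}$. The $B^j$ are further standard Wiener processes. All Wiener processes are independent of one another and of the initial conditions. The filtration generated by the Wiener processes and the initial conditions is $\mathcal F_t$.

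The next assumption is used only where it is mentioned.

**Assumption (II):** The prior $\pi_0$ has a strictly positive $C^\infty$ density. The $X^i_0$ are i.i.d. with law $\pi_0$ and independent of $X_0$.

**Remark 1 (Relation to the linear FPF).** Take a linear model on $\mathbb R^d$, replace $V_n$ by the polynomials of degree at most two, and set $\chi=1$ and $\Theta=0$. Consider a configuration with mean $m^{(N)}$, invertible covariance $\Sigma^{(N)}$ and vanishing third central moments. Then $\mathsf K$ is the empirical Kalman gain and $u(x)=G(x-m^{(N)})$, where $G$ is symmetric and
$$G\Sigma^{(N)}+\Sigma^{(N)}G=\Sigma_B-\mathsf K\mathsf K^\top.$$
This is a deterministic linear FPF of [1], with the covariance normalized by $N$. The motion added when $\Theta>0$ does not change the moments, just like the $\Omega_t$ term there.

### A. Stability of the nonlinear filter

For a probability measure $\rho$, let $\Phi_{t_0,t}\rho=q_t/q_t(1)$, where $q$ solves the Zakai equation
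$$dq=L^*q\,dt+q\,h\cdot dZ,\qquad q_{t_0}=\rho.$$
Thus $\Phi_{t_0,t}\rho$ is the exact filter restarted from $\rho$, and $\pi_t=\Phi_{t_0,t}\pi_{t_0}$.

Two kinds of weight on $\mathbb Z^d$ are called *admissible*:

- $w(k)=(1+|k|)^r$ with $r\ge d+2$;
- $w(k)=e^{\tau|k|}$ with $\tau>0$, provided that $\sum_kw(k)^2(|\hat a(k)|+|\hat h(k)|)<\infty$.

Write $\|f\|_{[\vartheta]}^2=\sum_kw(k)^{2\vartheta}|\hat f(k)|^2$, and $\|f\|_\pm$ when $\vartheta=\pm1$. The following is a quantitative form of the stability theorem of [23].

**Proposition 1.** There is $\lambda>0$, depending only on $a,\sigma,h$, with the following property. For every admissible weight and all $t\ge t_0+1$, there is a random variable $\Xi$ with $\|\Xi\|_{L^4}\le Ce^{-\lambda(t-t_0)}$ such that
$$\|\Phi_{t_0,t}\rho-\Phi_{t_0,t}\rho'\|_1\le\Xi\,\|\rho-\rho'\|_-$$
for all probability measures $\rho,\rho'$.

## III. Analysis of the empirical moments

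### A. Evolution equations

**Proposition 2.** There is $N_0=N_0(d,\gamma,\alpha)$ such that the following holds for $N\ge N_0$. Equation (5) is uniquely solvable at regular configurations, and (6) has a unique global strong solution from any initial configuration. For every $\psi\in V_n$,
$$\begin{aligned}d\mu_t(\psi)={}&\mu_t(L\psi)\,dt+\chi_t\,\mu_t\big((h-\mu_t(h))\psi\big)\cdot\big(dZ_t-\mu_t(h)\,dt\big)\\&+\frac{1-\chi_t}N\sum_i\nabla\psi(X^i_t)\cdot\sigma\,dB^i_t.\end{aligned}\tag{7}$$

From now on $N\ge N_0$. While $\chi_t=1$, equation (7) is the filtering equation (2) on $V_n$, with no sampling noise. The central step of the paper is to show that the system reaches this regime by itself and rarely leaves it.

**Proposition 3.** For every $J>0$ there is $C_J$ such that, for any prior, any initial configuration and all $t\ge1$,
$$\mathsf P\big(\chi_{t'}<1\text{ for some }t'\in[t,t+1]\big)\le C_JN^{-J}.$$
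Under Assumption (II), such a bound holds for all $t\ge0$.

### B. Error analysis

For $s,\tau>0$, define the worst-case errors over Hölder and analytic test functions:
$$d_s(\mu,\pi)=\sup_{\|f\|_{C^s}\le1}|\mu(f)-\pi(f)|,$$
$$d^{\rm an}_\tau(\mu,\pi)=\sup\Big\{|\mu(f)-\pi(f)|:\ \sum_ke^{2\tau|k|}|\hat f(k)|^2\le1\Big\}.$$

**Theorem 1.** Consider the model (1) under Assumption (I), and the filter (6). Put $\epsilon_0=N^{-1/2}$ if Assumption (II) holds. For an arbitrary prior and initial configuration, put $\epsilon_0=1$.

(i) *Smooth models.* For all $s,\varepsilon>0$ there is $C$ such that, for all $t\ge0$,
$$\mathsf E\big[d_s(\mu_t,\pi_t)^2\big]^{1/2}\le C\big(\epsilon_0e^{-\lambda t}+N^{-\gamma s/d+\varepsilon}\big).$$

(ii) *Analytic models.* Suppose that $a$ and $h$ are real-analytic, and let $\tau>0$. There are events $\mathcal A_t$, with $\mathsf P(\mathcal A_t^c)$ negligible, such that for all $t\ge0$,
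$$\mathsf E\big[1_{\mathcal A_t}\,d^{\rm an}_\tau(\mu_t,\pi_t)^2\big]^{1/2}\le C\big(\epsilon_0e^{-\lambda t}+\exp(-cN^{\gamma/d})\big).$$

The next result applies even to a method that knows the posterior and may choose arbitrary weights.

**Proposition 4.** Let $t\ge1$, and let $\nu$ be any random signed measure supported on at most $N$ points. Then
$$\mathsf E\,d_s(\nu,\pi_t)\ge cN^{-s/d},\qquad \mathsf E\,d^{\rm an}_\tau(\nu,\pi_t)\ge c\exp(-CN^{1/d}).$$

**Remark 2 (Compactness).** Theorem 1 cannot extend unchanged to $\mathbb R^d$. Compare a standard Gaussian on $\mathbb R$ with $N$ equally weighted points, of which $y$ is the largest. If the Gaussian mass of $[y-1,\infty)$ is below $1/(2N)$, a smooth step on $[y-1,y]$ gives an error of at least $1/(2N)$. Otherwise a smooth step on $[y,y+1]$ gives an error of at least $N^{-1-o(1)}$.

**Remark 3 (Scope).** The theorem concerns the filter (6), and makes no claim about the FPF with independent process noises. It measures accuracy against the number of particles, and does not address time discretization or the cost of solving (5). The constants and $N_0$ depend on $d$, and the proof makes them very large. The result is thus asymptotic in $N$ at fixed dimension.

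## IV. Propagation of chaos

An exact mean-field filter produces conditionally independent samples from $\pi_t$. An average over $N$ such samples has mean-squared error $\mathsf E[\operatorname{Var}_{\pi_t}f]/N$ at every time. The interacting system (6) does much better on smooth functions, although any fixed number of its particles become conditionally independent at each time.

**Corollary 1.** Let Assumptions (I) and (II) hold, and let $f,f_1,\dots,f_k\in C^\infty(\mathbb T^d)$. For every $J>0$, all $N\ge\max(k,N_0)$ and all $t\ge0$,
$$\mathsf E\Big|\frac1N\sum_if(X^i_t)-\mathsf E[f(X_t)\mid\mathcal Z_t]\Big|^2\le C\Big(\frac{e^{-2\lambda t}}N+N^{-J}\Big),$$
$$\mathsf E\Big|\,\mathsf E\Big[\prod_{i\le k}f_i(X^i_t)\,\Big|\,\mathcal Z_t\Big]-\prod_{i\le k}\pi_t(f_i)\Big|\le C\Big(\frac{e^{-\lambda t}}{\sqrt N}+\frac1N\Big).$$

Up to the term $N^{-J}$, the first bound has the form obtained in [1, Prop. 2] for the mean of the linear filter.

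## Appendix

### A. Conventions

Finitely many values of $N$ can be absorbed into the constants, so $N$ is taken large. With $\delta=n^d/N$, the choice of parameters gives
$$n\ge\Theta^{5d},\qquad N^{-1/2}\le\sqrt\delta\le\Theta^{-5d},\qquad b^{12d^2}\le\Theta^{1/4},\qquad b\ge\log n.\tag{8}$$

Partition $\mathbb T^d$ into $n^d$ equal cubes $Q$, and let $3Q$ be the concentric cube with three times the side. Put $D(\mu)=n^d\max_Q\mu(Q)$. The following standard facts are used for $\psi\in V_{2n}$.

- The Dirichlet kernel of any box of frequencies in $[-2n,2n]^d$ has $L^1$ norm at most $C\log^dn$.
- Bernstein's inequality $\|\nabla\psi\|_p\le Cn\|\psi\|_p$ holds. Consequently $\|\psi\|_\infty$ is at most twice the maximum of $|\psi|$ over a fixed grid of $Cn^d$ points.
- For $p=1,2$, Sobolev's inequality on each cube and Bernstein's inequality give
$$\sum_Q\sup_{3Q}|\psi|^p\le Cn^d\|\psi\|_p^p,\qquad\text{hence}\qquad\mu(|\psi|^p)\le CD(\mu)\|\psi\|_p^p.\tag{9}$$
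- Testing $\mu$ against the Fejér kernel of degree $n$ gives
$$D(\mu)\le C\min\big(\|P_n\mu\|_\infty,\|P_{2n}\mu\|_\infty\big).\tag{10}$$

An admissible weight satisfies
$$w(k+k')\le w(k)w(k'),\qquad \log w(k)\le C|k|,\qquad \sum_k\frac{1+|k|}{w(k)}<\infty.$$
Hence multiplication by a component of $a$ or $h$ is bounded in $\|\cdot\|_{[\vartheta]}$ for $|\vartheta|\le2$. Also, $\|f\|_{C^1}\le C\|f\|_+$, and $\|\cdot\|_-$ is bounded by a constant times the total variation norm.

Under Assumption (II), each Fourier coefficient of $\mu_0-\pi_0$ is $O(N^{-1/2})$ in every $L^p$, uniformly in the frequency. Therefore
$$\big\|\,\|\mu_0-\pi_0\|_{H^{-r}}\big\|_{L^p}\le CN^{-1/2}\qquad\text{for }r>d/2.\tag{11}$$

### B. Proof of Prop. 1

A slightly more general Zakai equation is needed later. Let $\kappa_t\in[0,1]$ and $y_t$ be progressively measurable, with $|y_t|\le2\|h\|_\infty$, and let $dY=dW+y_t\,dt$. For $t_0\le t\le t_0+2$, let $U=U_{t_0,t}$ be the solution operator of
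$$dq=L^*q\,dt+\kappa\,q\,h\cdot dY.\tag{12}$$

**Lemma 1.** The following hold with constants independent of $\kappa$, $y$ and $t_0$. Parts (i) and (ii) also hold conditionally on $\mathcal F_{t_0}$.

(i) Let $\vartheta(\cdot)\in[-2,2]$ be deterministic with $|\dot\vartheta|\le16$, and use the norm $\|\cdot\|=\|\cdot\|_{[\vartheta(t')]}$ at time $t'$. Suppose that
$$de=(L^*e+\nabla\cdot F_1)\,dt+\kappa(eh+F_2)\cdot dY+dM,$$
where $M$ is a continuous $V_n$-valued martingale whose quadratic variation in this norm has rate $\eta^2$. Then, for $p\ge2$,
$$\mathsf E\|e_t\|^p\le C\,\mathsf E\Big[\|e_{t_0}\|^p+\int_{t_0}^t\big(\|F_1\|^p+\|F_2\|^p+\eta^p\big)\,dt'\Big].$$
For constant $\vartheta$, one may replace $t$ by its minimum with a stopping time $T\ge t_0$.

(ii) Let $t-t_0\ge1/4$. Let $\|U\|$ be the operator norm from $\|\cdot\|_-$ to $\|\cdot\|_+$, and let $U(x,x')=(U\delta_x)(x')$. Then $\|U\|$, $\max U$ and $1/\min U$ have bounded moments of all orders.

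(iii) Under Assumption (II), with $t_0=0$ and $t\le2$, the same is true of $1/\min U\pi_0$ and of each norm $\|U\pi_0\|_{C^r}$.

*Proof.* (i) After the Fourier multiplier $w^{\vartheta(t')}$ is applied, the equation is linear and coercive in $H^1\subset L^2\subset H^{-1}$. It therefore has a unique solution, and Itô's formula holds for the squared norm [27]. The drift of $\|e\|^2$ is at most
$$-c\|\nabla e\|^2+C\|\nabla e\|\big(\|e\|+\|F_1\|\big)+C\big(\|e\|^2+\|F_2\|^2+\eta^2\big).$$
The middle term includes the contribution of $\dot\vartheta$, because $\log w\le C|k|$. The quadratic variation of $\|e\|^2$ has rate at most $C\|e\|^2(\|e\|+\|F_2\|+\eta)^2$. Apply Itô's formula to $\|e\|^p$, followed by the inequalities of Young and Gronwall.

(ii) Let $\vartheta$ increase linearly from $-2$ to $2$ on $[t_0,t]$. Part (i) shows that $\|Ue^{ik\cdot x}\|_+$ has $L^p$ norm at most $Cw(k)^{-2}$. Hence
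$$\|U\|\le\sum_kw(k)\|Ue^{ik\cdot x}\|_+$$
has bounded moments. The Fourier series defines $U$ simultaneously for all initial conditions. Its kernel satisfies $\|U(\cdot,\cdot)\|_{C^1}\le C\|U\|$.

For the lower bound, let $\xi$ be an independent copy of the signal, started at time $t_0$ from a deterministic law $\rho$. Denote expectation over $\xi$ by $\tilde{\mathsf E}$. Itô's formula and uniqueness give the Kallianpur–Striebel representation
$$(U\rho)(f)=\tilde{\mathsf E}[f(\xi_t)\mathcal E],\qquad \mathcal E=\exp\Big(\int_{t_0}^t\kappa\,h(\xi)\cdot dY-\frac12\int_{t_0}^t\kappa^2|h(\xi)|^2dt'\Big).$$
For each fixed path $\xi$, the integrands are bounded, so $\mathsf E[\mathcal E^{-p}\mid\mathcal F_{t_0}]\le C$. For $f\ge0$ with $\int f=1$, Jensen's inequality then gives
$$\mathsf E\big[(U\rho)(f)^{-p}\mid\mathcal F_{t_0}\big]\le C\big(\tilde{\mathsf E}f(\xi_t)\big)^{-p}\le C.$$
The last step holds because the transition density of the signal is continuous and strictly positive, hence bounded below for elapsed times in $[1/4,2]$. Take $\rho=\delta_x$ and let $f$ concentrate at $x'$. By Fatou's lemma, the moments of $1/U(x,x')$ are bounded uniformly in $x,x'$.

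For $z>0$, one has $U\le\min U+z$ on a ball of radius $cz/\|U\|$ around a minimum point. Since $\iint U^{-p}<\infty$ for $p>2d$, the minimum is positive. Taking $z=\min U$ gives
$$(\min U)^{-(p-2d)}\le C\|U\|^{2d}\iint U^{-p}.$$
Hölder's inequality finishes the proof of (ii).

(iii) The $C^r$ bounds follow from (i) with $\vartheta=1$ and polynomial weights. When $\rho=\pi_0$, the density of $\xi_t$ is bounded below for all $t\le2$. The preceding argument therefore applies to the function $U\pi_0$. ∎

*Proof of Prop. 1.* Divide $[t_0,t]$ into $\lfloor t-t_0\rfloor$ equal intervals. Let $U_1,U_2,\dots$ be their Zakai operators, for which $\kappa=1$ and $Y=Z$. Hilbert's projective metric is $d_H(f,g)=\operatorname{osc}\log(f/g)$. After the first interval,
$$d_H(U_1\rho,U_1\rho')\le\frac{2\|U_1(\rho-\rho')\|_\infty}{\min U_1}\le\frac{C\|U_1\|}{\min U_1}\|\rho-\rho'\|_-.$$

By Birkhoff's theorem [28], $U_j$ contracts $d_H$ by the factor $z_j=(R_j-1)/(R_j+1)$, where $R_j=\max U_j/\min U_j$. By Lemma 1, the conditional mean of $R_j$ at the start of its interval is at most a constant $C_0>1$ that depends only on the model. By concavity, the conditional mean of $z_j^8\le z_j$ is at most
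$$\frac{C_0-1}{C_0+1}=:e^{-8\lambda}.$$

Probability densities satisfy $\|f-g\|_1\le\min(2,e^{d_H}-1)\le2d_H$. The claim follows from Hölder's inequality, with $\Xi=C\|U_1\|(\min U_1)^{-1}\prod_{j\ge2}z_j$. ∎

### C. Proof of Prop. 2

The controls must be bounded in the supremum norm without losing a power of $n$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb T^d;\mathbb R^d)$ onto $\nabla V_n$. Its symbol is $\Pi(k)=kk^\top/|k|^2$ for $0<|k|_\infty\le n$, and zero otherwise.

**Lemma 2.** Let $\rho\in V_b$ satisfy $1/b\le\rho\le R:=(3b)^d$. If $v\in\nabla V_n$ and $\Pi(\rho v)=\Pi F$, then
$$\|v\|_\infty\le C(d)\,b^{11d^2}\|F\|_\infty.$$

*Proof.* Put $g=1-\rho/R$, so that $\|g\|_\infty\le1-1/(bR)$. The Neumann series in $L^2$ gives
$$v=R^{-1}\sum_{l\ge0}A_lF,\qquad A_l=\Pi(g\Pi)^l.$$
Since $g\in V_b$, the operator $A_l$ shifts frequencies by at most $lb$. Thus
$$A_lF(x)=\sum_{|j|_\infty\le lb}e^{ij\cdot x}\sum_kc_j(k)\hat F(k)e^{ik\cdot x}.$$
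Here $c_j(k)$ is the $(j,0)$ Fourier block of $\Pi_k(g\Pi_k)^l$, where $\Pi_k$ is the multiplier with symbol $j'\mapsto\Pi(k+j')1_{|j'|_\infty\le lb}$.

For $\mathcal I\subset\{1,\dots,d\}$, let $\partial_{\mathcal I}$ be the product of the forward differences in $k_\beta$, $\beta\in\mathcal I$. Write $\partial$ when $\mathcal I$ is the full set. Define $\omega:\mathbb Z\to[0,1]$ by $\omega(z)=(1+|z|)^{-1}$ for $|z|<n$, $\omega(z)=1$ for $|z|\in\{n,n+1\}$, and $\omega(z)=0$ otherwise. Then
$$|\partial_{\mathcal I}\Pi(k)|\le C\prod_{\beta\in\mathcal I}\omega(k_\beta).$$
Indeed, a difference in a coordinate with $|k_\beta|<n$ does not cross the boundary of the frequency cube, and gains a factor $C/(1+|k|)$ by homogeneity. Differences in the remaining coordinates are bounded by the triangle inequality.

The discrete Leibniz rule writes $\partial[\Pi_k(g\Pi_k)^l]$ as a sum of $(l+1)^d$ products. In each product, every coordinate difference falls on exactly one of the $l+1$ multipliers, and each coordinate of $k$ is shifted by at most one. An undifferenced multiplier has $L^2$ operator norm at most one. Hence
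$$|\partial c_j(k)|\le C(l+1)^d\|g\|_\infty^l\prod_{\beta=1}^d\ \max_{|z-k_\beta|\le lb+1}\omega(z).$$
Since $\sum_z\omega(z)\le C\log n$, it follows that
$$\sum_k|\partial c_j(k)|\le C(l+1)^{2d}(b\log n)^d\|g\|_\infty^l.$$

The function $c_j$ is supported in $[-n,n]^d$, and $c_j(k)=(-1)^d\sum_{k'\ge k}\partial c_j(k')$, with the coordinatewise order. It is therefore a combination of indicators of boxes in $[-n,n]^d$, with coefficients $\pm\partial c_j(k')$. Use the Dirichlet kernel bound, sum over $j$, and recall that $\log n\le b$. This gives
$$\|A_lF\|_\infty\le C(l+1)^{3d}b^{4d}\|g\|_\infty^l\|F\|_\infty.$$
Summing over $l$ bounds $\|v\|_\infty/\|F\|_\infty$ by
$$CR^{-1}b^{4d}(bR)^{3d+1}\le Cb^{3d^2+7d+1}\le Cb^{11d^2}.\qquad∎$$

Put $\theta=1-\chi+\chi\Theta$. Then $S=\theta I-\chi\Theta\mathsf H$, and $\max(1,\chi\Theta)\le\theta\le\Theta$.

**Lemma 3.** At a regular configuration, (5) is uniquely solvable, and
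$$\|\mathsf K\|_\infty\le C\Theta^{1/4},\qquad|\mathsf H_{ii}|\le C\Theta^{-3/2},$$
$$\|u\|_\infty\le C\theta^2\Theta^{1/4}\big(\|\nabla P_n\mu\|_\infty+n\Theta^{-3/2}\big).$$

*Proof.* Let $\rho=P_b\mu$, which is at most $(3b)^d$. By (4) and (10), $P_{2n}\mu\ge1/(2b)$ and $D(\mu)\le Cb^d$. For $v\in\nabla V_n$, the function $|v|^2$ lies in $V_{2n}$, so
$$\mu(|v|^2)=\int|v|^2P_{2n}\mu\ge\frac{\|v\|_2^2}{2b}.$$
This proves unique solvability. Since also $\|v\|_\infty^2\le(2n+1)^d\|v\|_2^2$,
$$|\mathsf H_{ii}|=\sup_{0\ne v\in\nabla V_n}\frac{|v(x^i)|^2}{N\mu(|v|^2)}\le Cb\delta\le C\Theta^{-3/2}.$$

Suppose that $|\ell(\psi)|\le\|\nabla\psi\|_1$ on $V_n$. By the Hahn–Banach theorem, $\ell(\psi)=\int F\cdot\nabla\psi$ for some $F$ with $\|F\|_\infty\le1$. Then $v=\mathsf G\ell$ satisfies
$$\Pi(\rho v)=\Pi\big(F-(P_{2n}\mu-\rho)v\big).$$
Lemma 2 gives $\|v\|_\infty\le Cb^{11d^2}(1+\Theta^{-1/2}\|v\|_\infty)$. By (8), the last term can be absorbed. Thus, for any $\ell$,
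$$\|\mathsf G\ell\|_\infty\le Cb^{11d^2}\sup_\psi\frac{|\ell(\psi)|}{\|\nabla\psi\|_1}.\tag{13}$$

For the gain, one may assume $\int\psi=0$. Then (9) and the $L^1$ Poincaré inequality give $|\ell(\psi)|\le Cb^d\|\nabla\psi\|_1$. The bound on $\mathsf K$ follows from (13) and (8).

For the drift, use $\sum_j\mathsf H_{ij}\mathsf H_{ij}^\top=\mathsf H_{ii}$ and $\chi\le\theta/\Theta$ to obtain
$$|\Gamma_i-\theta^2\Sigma_B|\le C\theta^2|\mathsf H_{ii}|+C\chi^2\Theta^{1/2}\le C\theta^2\Theta^{-3/2}.$$
The functional in (D) is
$$(1-\theta^2)\mu(L_0\psi)-\frac1{2N}\sum_i(\Gamma_i-\theta^2\Sigma_B):\nabla^2\psi(x^i).$$
In the first term, $\mu(L_0\psi)=-\frac12\int\nabla P_n\mu\cdot\Sigma_B\nabla\psi$. The second term is at most $C\theta^2\Theta^{-3/2}b^dn\|\nabla\psi\|_1$ in absolute value, by (9) and Bernstein's inequality. Now apply (13). ∎

*Proof of Prop. 2.* The regular configurations form a compact set. The Gram matrix of (5) is invertible in a neighborhood of this set, so $\mathsf K$, $\mathsf H$ and $\mathsf G$ are smooth there. The function $\chi$ is Lipschitz and vanishes off the set. Each of $\chi\mathsf K$, $S-I$ and $u$ is a polynomial in $\chi$, with smooth coefficients and no constant term. The coefficients of (6) are therefore globally Lipschitz, which gives well-posedness.

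Apply Itô's formula to $\mu_t(\psi)$. By (D), the contribution of $u$ and the second-order terms add up to $\mu_t(L_0\psi)\,dt$. By (B), the gain contributes the innovation term of (7). Finally, $S$ is symmetric and multiplies the vector $(\nabla\psi(x^i))_i$ by $1-\chi$, which gives the last term. ∎

### D. Proof of Prop. 3

The first lemma compares $\mu_t$ with a solution of (12), using only (7). Put
$$\epsilon_n^2=\sum_{|k|_\infty>n}w(k)^{-2}.$$

**Lemma 4.** Let $t_0\le t\le t_0+2$, and let $\rho$ be an $\mathcal F_{t_0}$-measurable probability measure. Let $q$ solve (12) from $q_{t_0}=\rho$, with $\kappa=\chi$ and $dY=dZ-(1-\chi)\mu(h)\,dt$. Put $\bar\pi_t=q_t/q_t(1)$. Then, for $p\ge2$,
$$\big\|\,\|\mu_t-\bar\pi_t\|_-\big\|_{L^p}\le C\Big(\epsilon_n+N^{-1/2}+\big\|\,\|\mu_{t_0}-\rho\|_-\big\|_{L^{2p}}\Big),\tag{14}$$
$$\big\|1_{\{\chi=1\text{ on }[t_0,t]\}}\,\|\mu_t-\Phi_{t_0,t}\mu_{t_0}\|_-\big\|_{L^p}\le C\epsilon_n.\tag{15}$$

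*Proof.* Let $d\Lambda=\chi\Lambda\,\mu(h)\cdot dY$ with $\Lambda_{t_0}=1$. Both $\Lambda$ and $1/\Lambda$ have bounded moments of all orders. Put $\nu=\Lambda\mu$. By (7) and the product rule,
$$dP_n\nu=P_nL^*\nu\,dt+\chi P_n(\nu h)\cdot dY+dM,$$
where $dM$ is $\Lambda$ times the last term of (7). The $k$th Fourier coefficient of $M$ has quadratic variation rate at most $C\Lambda^2(1-\chi)^2|k|^2/N$. In the norm $\|\cdot\|_-$, one therefore has $\eta\le C\Lambda(1-\chi)N^{-1/2}$.

The difference $e=P_n\nu-q$ solves the equation of Lemma 1(i), with
$$F_1=aP_n\nu-P_n(a\nu),\qquad F_2=P_n(h\nu)-hP_n\nu.$$
For $g=a$ or $g=h$,
$$P_n(g\nu)-gP_n\nu=g(I-P_n)\nu-(I-P_n)(g\nu).$$
The Fourier coefficients of $\nu$ and $g\nu$ are bounded by $C\Lambda$. Hence $F_1$, $F_2$ and $(I-P_n)\nu$ all have norm $\|\cdot\|_-$ at most $C\Lambda\epsilon_n$. Moreover,
$$\mu_t-\bar\pi_t=\Lambda_t^{-1}\big[(\nu_t-q_t)-(\nu_t-q_t)(1)\,\bar\pi_t\big],\tag{16}$$
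so $\|\mu_t-\bar\pi_t\|_-\le C\Lambda_t^{-1}\|\nu_t-q_t\|_-$. Lemma 1(i) with $\vartheta=-1$ and Hölder's inequality give (14).

For (15), take $\rho=\mu_{t_0}$ and stop at $T=\inf\{t'\ge t_0:\chi_{t'}<1\}$. Up to $T$, one has $\eta=0$, $Y=Z$ and $\bar\pi_{t'}=\Phi_{t_0,t'}\mu_{t_0}$. Apply the stopped form of Lemma 1(i). ∎

The next notation is a moment version of the stochastic domination used in random matrix theory. For deterministic $z>0$, write $\xi\preceq z$ if
$$\|\xi\|_{L^p}\le C_{p,\varepsilon}N^\varepsilon z\quad\text{for all }p<\infty,\ \varepsilon>0,$$
uniformly in time and in any spatial parameter. This relation is preserved by products, and by maxima over polynomially many variables. If $\xi\preceq z$, then $\mathsf P(|\xi|>N^\varepsilon z)$ is negligible for each $\varepsilon>0$.

By Lemma 3, the coefficients of (6) are bounded by a power of $N$. This yields the following principle.

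**(U)** Let $F$ be a function of the configuration whose Lipschitz constant is at most a power of $N$. Suppose $F_t\preceq z$ at each time of an interval, where the length of the interval and $1/z$ are at most powers of $N$. Then $\sup_t|F_t|\preceq z$ on that interval.

To see this, take the maximum over a time grid with spacing $N^{-C}$, for large $C$. The oscillation between grid points is bounded by the Burkholder–Davis–Gundy (BDG) inequality.

*Proof of Prop. 3.* The constants below do not depend on the initial state. For the first claim, it therefore suffices to treat the interval $[1,2]$. Put $l=\lfloor\Theta\rfloor$. The frequencies are divided into three ranges.

**Step 1: Frequencies up to $l$.** For $t\ge1/4$, define $\bar\pi_t$ as in Lemma 4, with $t_0=t-1/4$ and $\rho=\mu_{t_0}$. By Lemma 1(ii),
$$1/\min\bar\pi_t\preceq1,\qquad\|\bar\pi_t\|_{C^r}\preceq1\quad\text{for every }r.\tag{17}$$

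Take $w=(1+|k|)^{d+2}$. Then $\epsilon_n\le C/n$, so (14) and (8) give $\|\mu_t-\bar\pi_t\|_-\preceq\Theta^{-5d}$. For $j\le l$, the Cauchy–Schwarz inequality gives $\|P_jf\|_\infty\le C\Theta^{4d}\|f\|_-$. For $j\ge b$, (17) with large $r$ gives $\|\bar\pi_t-P_j\bar\pi_t\|_\infty\preceq\Theta^{-1}$. Thus
$$\|P_j\mu_t-\bar\pi_t\|_\infty\preceq\Theta^{-1}\qquad\text{for }j\in\{b,l\},\ t\ge1/4.\tag{18}$$

**Step 2: Frequencies between $l$ and $n$.** Fix $x\in\mathbb T^d$, and let
$$\phi_{t'}=e^{t'L_0}(P_n-P_l)\delta_x\in V_n,\qquad T_1=(\log N/\Theta)^2.$$
Then $\|\phi_{T_1}\|_\infty$ is negligible, and
$$\|\phi_{t'}\|_1+\sqrt{t'}\,\|\nabla\phi_{t'}\|_1\le C\log^dn,\qquad\int_0^\infty\|\nabla\phi_{t'}\|_2^2\,dt'\le Cn^d.$$
Apply (7) to the test function $\phi_{t-t'}$. The terms with $L_0$ cancel, leaving
$$\begin{aligned}(P_n-P_l)\mu_t(x)={}&\mu_{t-T_1}(\phi_{T_1})+\int\mu_{t'}(a\cdot\nabla\phi_{t-t'})\,dt'\\&+\int\chi_{t'}\,\mu_{t'}\big((h-\mu_{t'}(h))\phi_{t-t'}\big)\cdot\big(dZ_{t'}-\mu_{t'}(h)\,dt'\big)\\&+\frac1N\sum_i\int(1-\chi_{t'})\nabla\phi_{t-t'}(X^i_{t'})\cdot\sigma\,dB^i_{t'},\end{aligned}$$
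where all integrals are over $[t-T_1,t]$.

Suppose that $D(\mu_{t'})\preceq z$ for all $t'\ge t_1$, where $z\ge1$ and $t_1\ge1/4$. Let $t\ge t_1+T_1$. By (9) and the inequalities of Minkowski and BDG, the first two integrals are $\preceq z\sqrt{T_1}$, and the last term is $\preceq\sqrt{z\delta}$. Taking the maximum over a spatial grid gives
$$\|(P_n-P_l)\mu_t\|_\infty\preceq z/\Theta.$$
By (10), (17) and (18), it follows that $D(\mu_t)\preceq1+z/\Theta$.

Start from the trivial bound $z=N$, and repeat this argument $\lceil1/\alpha\rceil+1$ times. The total time used is less than $1/4$. Hence, for $t\ge1/2$,
$$\|(P_n-P_b)\mu_t\|_\infty\preceq\Theta^{-1},\qquad\|P_n\mu_t\|_\infty\preceq1,\qquad\|\nabla P_n\mu_t\|_\infty\preceq n/\Theta.\tag{19}$$
The third bound follows from Bernstein's inequality, applied separately to $P_b\mu_t$ and $(P_n-P_b)\mu_t$. By (U), all three bounds hold for the supremum over $[1/2,\,1/2+2\Theta^2]$.

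**Step 3: Frequencies between $n$ and $2n$.** Equation (7) does not apply to these frequencies, and the fast noise is used instead. Introduce the clock
$$\zeta(t)=\int_{1/2}^t\theta_{t'}^2\,dt',$$
with inverse $t(\zeta)$. Write $\tilde X^i_\zeta=X^i_{t(\zeta)}$ and $\tilde\mu_\zeta=\mu_{t(\zeta)}$. All particles share this clock. By Lévy's theorem, the processes
$$\tilde B^i_\zeta=\int_{1/2}^{t(\zeta)}\theta\,dB^i$$
are therefore independent standard Wiener processes for the filtration $\mathcal F_{t(\zeta)}$. Since $\theta\ge1$, the supremum form of (19) covers all $\zeta\le2\Theta^2$, and (U) remains valid in the new time.

Let $T_2=(\log N/n)^2$, and fix $\zeta\in[T_2,2\Theta^2]$. Define
$$\bar X^i=\tilde X^i_{\zeta-T_2}+\sigma\big(\tilde B^i_\zeta-\tilde B^i_{\zeta-T_2}\big),\qquad\bar\mu=\frac1N\sum_i\delta_{\bar X^i}.$$
The displacement $\tilde X^i_\zeta-\bar X^i$, lifted to $\mathbb R^d$, has a martingale part and a drift part. By Lemma 3, the quadratic variation of the martingale per unit of new time is at most
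$$C\theta^{-2}\chi^2\big(\Theta^2|\mathsf H_{ii}|+\|\mathsf K\|_\infty^2\big)\le C\Theta^{-3/2}.$$
By Lemma 3 and (19), the drift per unit of new time is at most
$$C\theta^{-2}\big(1+\chi\|\mathsf K\|_\infty+\|u\|_\infty\big)\preceq n\Theta^{-3/4}.$$
Consequently,
$$\max_i|\tilde X^i_\zeta-\bar X^i|\preceq\Theta^{-3/4}/n.\tag{20}$$

Conditionally on $\mathcal F_{t(\zeta-T_2)}$, the $\bar X^i$ are independent, and the average of their densities is $g=e^{T_2L_0}\tilde\mu_{\zeta-T_2}$. The sum $\sum_{|k|_\infty>n}|\hat g(k)|$ is negligible. Together with (19), this gives $\|g\|_\infty\preceq1$. Bernstein's inequality for independent sums now shows that
$$\bar\mu(\phi)-\int\phi\,g\preceq\sqrt\delta\qquad\text{whenever }\|\phi\|_\infty+\|\phi\|_2^2\le Cn^d.\tag{21}$$
The choice $\phi=n^d1_Q$ gives $D(\bar\mu)\preceq1$. The choice $\phi=(P_{2n}-P_n)\delta_x$ gives $\bar\mu(\phi)\preceq\sqrt\delta$.

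Outside an event of negligible probability, all displacements in (20) are below $1/n$. In that case, for the second choice of $\phi$, (9) gives
$$|\tilde\mu_\zeta(\phi)-\bar\mu(\phi)|\le C\max_i|\tilde X^i_\zeta-\bar X^i|\;D(\bar\mu)\,\|\nabla\phi\|_1\preceq\Theta^{-3/4}.$$
On the exceptional event, the left side is at most $Cn^d$. Therefore
$$\|(P_{2n}-P_n)\tilde\mu_\zeta\|_\infty\preceq\Theta^{-3/4}.$$
By (U), this holds for the supremum over $\zeta\in[T_2,2\Theta^2]$. That range contains $\zeta(t)$ for every $t\in[1,2]$.

**Step 4: The cutoff.** By (19) and Step 3,
$$\sup_{1\le t\le2}\|P_{2n}\mu_t-P_b\mu_t\|_\infty\preceq\Theta^{-3/4}.$$
Thus the second factor in (3) equals one throughout $[1,2]$, except with negligible probability.

The variable $(3/b-\min P_b\mu_t)_+$ is bounded by a power of $N$. By (17) and (18), it vanishes except with negligible probability, so it is $\preceq1/N$. By (U), so is its supremum over $[1,2]$. Hence $\min P_b\mu_t\ge2/b$ throughout $[1,2]$, except with negligible probability, and the first factor in (3) also equals one. This proves the first claim.

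**Step 5: The initial interval under Assumption (II).** Three changes extend the argument down to time zero.

- In Step 1, for $t<1/4$, take $t_0=0$ and $\rho=\pi_0$. Lemma 1(iii), (11) and (14) give (17) and (18).
- In Step 2, for $t<T_1$, integrate from time zero. The boundary term is $\mu_0(\phi_t)$. It is $\preceq\Theta^{-1}$, by the smoothness of $\pi_0$ and the bound (21) for the i.i.d. initial sample. No time is lost in the iteration, so (19) holds for all $t\ge0$.
- In Step 3, start the clock at time zero. For $\zeta<T_2$, take $\bar X^i=X^i_0+\sigma\tilde B^i_\zeta$. These variables are i.i.d. with density $g=e^{\zeta L_0}\pi_0$, which has both properties of $g$ used above.

Step 4 then applies on $[0,2]$. ∎

### E. Proof of Theorem 1

Put $t_*=0$ under Assumption (II), and $t_*=1$ otherwise. In the latter case, the theorem is trivial for $t<2$, so assume $t\ge2$. Let
$$\mathcal A_t=\{\chi=1\text{ on }[\max(t_*,t-N),\,t]\}.$$
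By Prop. 3 and a union bound, $\mathsf P(\mathcal A_t^c)$ is negligible. Let $\pi^*_t=\Phi_{t_*,t}\mu_{t_*}$ be the exact filter started from the empirical measure.

**Distance from $\mu_t$ to $\pi^*_t$.** With $j_*=\max(t_*,\lfloor t\rfloor-1)$,
$$\mu_t-\pi^*_t=\big(\mu_t-\Phi_{j_*,t}\mu_{j_*}\big)+\sum_{j=t_*+1}^{j_*}\big(\Phi_{j,t}\mu_j-\Phi_{j,t}\Phi_{j-1,j}\mu_{j-1}\big).$$
Multiply by $1_{\mathcal A_t}$, and take the norm $\|\cdot\|_-$ and then the $L^2$ norm. The first term is at most $C\epsilon_n$, by (15). If $j-1\ge t-N$, the $j$th summand is at most $Ce^{-\lambda(t-j)}\epsilon_n$, by Prop. 1, (15) and Hölder's inequality. Each earlier summand is at most $Ce^{-\lambda(t-j)}$, by Prop. 1 alone. Therefore, for every admissible weight,
$$\big\|1_{\mathcal A_t}\|\mu_t-\pi^*_t\|_-\big\|_{L^2}\le C\big(\epsilon_n+e^{-\lambda N}\big).\tag{22}$$

For probability measures $\rho,\rho'$ and positive $r\ne s$,
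$$d_s(\rho,\rho')\le C\|\rho-\rho'\|_{H^{-r}}^{\min(1,s/r)}.\tag{23}$$
Indeed, let $\|f\|_{C^s}\le1$. The $j$th Littlewood–Paley piece of $f$ contributes at most $C2^{-js}\min(1,2^{jr}\|\rho-\rho'\|_{H^{-r}})$, and summing over $j$ gives (23).

For part (i), take $w=(1+|k|)^r$ with $r>s$ large, so that $\epsilon_n\le Cn^{-r+d/2}$. The event $\mathcal A_t^c$ contributes a negligible amount. By (22), (23) and Jensen's inequality,
$$\|d_s(\mu_t,\pi^*_t)\|_{L^2}\le Cn^{-s+sd/(2r)}\le CN^{-\gamma s/d+\varepsilon}.$$

For part (ii), decreasing $\tau$ only increases $d^{\rm an}_\tau$. One may therefore assume that $w=e^{\tau|k|}$ is admissible. Then $d_\tau^{\rm an}$ is the distance given by $\|\cdot\|_-$, and $\epsilon_n\le Ce^{-\tau n/2}$. The right side of (22) is at most $C\exp(-cN^{\gamma/d})$.

**Distance from $\pi^*_t$ to $\pi_t$.** For $t\ge t_*+1$, Prop. 1, together with (11) under Assumption (II), gives
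$$\big\|\,\|\pi^*_t-\pi_t\|_1\big\|_{L^2}\le C\epsilon_0e^{-\lambda t}.$$
The $L^1$ distance dominates both $d_s$ and $d^{\rm an}_\tau$ up to constants. This proves the theorem for these times.

It remains to treat $t<1$ under Assumption (II). Fix $r'>d/2$. The $H^{-r'}$ norm has the form $\|\cdot\|_{[\vartheta]}$ for a suitable polynomial weight. Lemma 1(i) and (11) show that the Zakai solutions started from $\mu_0$ and $\pi_0$ differ by $O(N^{-1/2})$ in this norm, in every $L^p$. Normalize as in (16), using Lemma 1(iii) for the denominator. This gives
$$\big\|\,\|\pi^*_t-\pi_t\|_{H^{-r'}}\big\|_{L^2}\le CN^{-1/2},$$
which suffices for (ii). For (i), apply (23). If $s>d/2$, choose $r'\in(d/2,s)$ to obtain $CN^{-1/2}$. If $s\le d/2$, choose $r'=d/(2\gamma)$ to obtain $CN^{-\gamma s/d}$. ∎

### F. Proofs of Prop. 4 and Cor. 1

*Proof of Prop. 4.* Lemma 1(ii) on $[t-1,t]$ gives $\mathsf E[1/\min\pi_t]\le C$. Hence $\mathsf E[\min\pi_t]\ge c$. If $f\ge0$ vanishes on the support of $\nu$, then
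$$|\nu(f)-\pi_t(f)|\ge(\min\pi_t)\int f.$$

For the first bound, divide the torus into $l^d$ equal cubes, with $l=\lceil(2N)^{1/d}\rceil$. At least half of them have no support point in their interior. In each such cube, place a rescaled copy of a fixed smooth nonnegative bump, with height $l^{-s}$. The sum $f$ satisfies $\|f\|_{C^s}\le C$ and $\int f\ge cl^{-s}$.

For the second bound, take $l=\lceil N^{1/d}\rceil$. Since $\dim V_l>N$, some $g\in V_l$ with $\|g\|_2=1$ vanishes on the support of $\nu$. The function $f=g^2\in V_{2l}$ has $\int f=1$ and $|\hat f(k)|\le1$. Hence $\sum_ke^{2\tau|k|}|\hat f(k)|^2\le e^{Cl}$, which gives the claim. ∎

*Proof of Cor. 1.* The first bound is Theorem 1(i) with $s$ sufficiently large.

The coefficients of (6) are equivariant under permutations of the particles. The particles are therefore exchangeable conditionally on $\mathcal Z_t$. Expanding $\prod_{i\le k}\mu_t(f_i)$ and separating the terms with repeated indices gives
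$$\mathsf E\Big[\prod_{i\le k}f_i(X^i_t)\,\Big|\,\mathcal Z_t\Big]=\mathsf E\Big[\prod_{i\le k}\mu_t(f_i)\,\Big|\,\mathcal Z_t\Big]+O(1/N).$$
Apply the first bound, with $J=2$, to each factor. ∎
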